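\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mN}{\mathcal{N}}

\title{The qubit cost of approximate $SU(d)$ symmetry\\ in single-erasure quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-dimensional erasure code can carry a transversal action of the full logical unitary group only if the error correction or the symmetry is approximate. Liu and Zhou quantified this trade-off for $U(1)$ and asked for its extension to $SU(d)$. Here we determine its cost in physical qubits. We consider $k$ logical qubits, the erasure of one subsystem at a known, random location, and physical gates that form a tensor product of representations of $SU(2^k)$. For recovery inaccuracy $\epsilon$ and covariance violation $\delta$, both at most $1/2$, the least number of physical qubits in subsystems of equal size is
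\[
\Theta\Big(\min\Big\{\frac{k}{\epsilon^2},\ 2^k\log\frac{1}{\epsilon+2^{-k}\delta}\Big\}\Big).
\]
The two relaxations therefore differ exponentially. Exact symmetry with constant inaccuracy takes $\Theta(k)$ qubits, while exact correction with constant violation takes $\Theta(k2^k)$. The latter lower bound survives when an arbitrary fixed decoder follows the gate. For any fixed number $n\ge3$ of subsystems, we also find a sharp threshold for exact codes at $k2^k$ qubits per subsystem, and we close the gap in the exponent of the subsystem dimension of covariant codes left by Faist et al. The matching codes are explicit.
\end{abstract}

\section*{Introduction}

Transversal gates act separately on the subsystems of a code, so they do not spread errors. The Eastin--Knill theorem~\cite{EK} shows that a finite-dimensional code correcting local erasure cannot implement all logical unitaries in this way. The obstruction is a conflict between quantum error correction (QEC) and continuous symmetry~\cite{Hayden}. One can avoid it by relaxing either requirement, and the practical question is then how large the code must be.

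Most work keeps the symmetry exact and allows a QEC inaccuracy $\epsilon$~\cite{Faist,Woods,Kubica,ZLJ,Yang}. For logical dimension $d=2^k$ and $n$ subsystems of dimension at most $q$, Faist et al.~\cite{Faist} proved
\begin{equation}\label{eq:faist}
q\ge\binom{d-1+\lceil 1/(2n\epsilon)\rceil}{d-1}.
\end{equation}
At constant accuracy this demands only $O(k)$ qubits. They also gave two constructions. The $W$-state code uses $O(k/\epsilon^2)$ qubits. A random code on three subsystems achieves $q=O_d(\epsilon^{-d(d-1)})$ for $d\ge4$, to be compared with the exponent $d-1$ in Eq.~\eqref{eq:faist}. Later work has clarified the limit $n\to\infty$ at fixed $d$, where $\epsilon$ is of order $1/n$~\cite{Yang,KL,EHY,NYM}, and has given an entropic test for the accuracy of a given covariant code~\cite{Alexander}.

Liu and Zhou~\cite{LZ,LZ2} studied the other relaxation. They introduced the group-global covariance violation $\delta$ and proved trade-offs between $\epsilon$ and $\delta$ for $U(1)$. For isometric codes under single erasure, with bounded local charges, they obtained $\epsilon+\delta^2=\Omega(1/n)$ and showed that this order is attained. They left open the extension to $SU(d)$, the group needed for universal computation. A relation for general Lie groups, in terms of different measures, appears in Ref.~\cite{Dai}. Applied to a $U(1)$ subgroup of $SU(2^k)$, the bounds of Liu and Zhou leave room for exact codes on $O(k)$ qubits that implement every logical gate with a small constant error.

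In this work we show that such codes need $\Theta(k2^k)$ qubits. As in Refs.~\cite{Faist,LZ}, the physical gates are assumed to form a representation of the symmetry group, and the noise erases one subsystem. In this setting we determine the least size of a code up to universal constants, for all $k$ and all $\epsilon,\delta\le1/2$. The answer improves the known bounds for exactly covariant codes too. The $W$-state code is optimal up to a constant factor for $\epsilon\ge2^{-k/2}$, and the correct exponent for three subsystems is $d-1$.

We state the results and explain the ideas first. Complete proofs are in Methods.

\section*{Results}

\subsection*{Setting: accuracy, symmetry and size.}

The logical system is $L=\mathbb C^d$ with $d\ge2$. We write $k=\log d$, and all logarithms are to base two. The physical system $S=S_1\cdots S_n$ has $n\ge2$ subsystems, each of dimension at most $q$. Its size in qubits is
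\[
N:=n\log q .
\]
Subsystem $S_l$ carries a continuous unitary representation $\pi_l$ of $SU(d)$. These representations may be reducible and may differ from one another. We assume that they are not all trivial. The logical gate $U$ is implemented by $U_S=\bigotimes_l\pi_l(U)$, and $\mU_L,\mU_S$ denote the corresponding channels. A code is any channel $\mE$ from $L$ to $S$. It need not be isometric.

Let $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and let $P=\sqrt{1-f^2}$ be the purified distance. For channels, $P$ is maximized over inputs entangled with a reference. The noise $\mN$ erases one uniformly random subsystem and reveals its location. Following Ref.~\cite{LZ}, the QEC inaccuracy and the covariance violation are
\begin{equation}
\epsilon:=\min_{\mR}P(\mR\circ\mN\circ\mE,\mathrm{id}_L),\qquad
\delta:=\max_{U\in SU(d)}P(\mU_S\circ\mE,\mE\circ\mU_L).
\end{equation}
A code is \emph{exact} if $\epsilon=0$, which includes every code of distance at least two. It is \emph{covariant} if $\delta=0$. Our lower bounds use only the random erasure $\mN$, while our constructions reach their stated accuracy at every erasure location.

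We measure the charge of a representation $\pi$ with the logical Hamiltonian $H_L=\frac12\mathrm{diag}(d-1,d-3,\dots,1-d)$. Let $H_\pi$ be the corresponding generator of $\pi$, and let $\Delta$ denote the spectral range. Put
\begin{equation}
m(\pi):=\frac{\Delta H_\pi}{\Delta H_L},\qquad m:=\max_l m(\pi_l),\qquad \kappa:=d-\frac1d\ \ge\ \frac{3d}4 .
\end{equation}
For example, $m(\Sym^r\mathbb C^d)=r$. Every nontrivial representation has $m(\pi)\ge1$.

\subsection*{$SU(d)$ symmetry vs.\ QEC.}

Our first result is a pair of trade-off relations that depend on the logical dimension.

\begin{theorem}\label{thm:trade}
Let $A=n(\sqrt m+3m/d)$ and $B=n\epsilon^2(d+2m)$. Every code satisfies
\begin{gather}
\sqrt{\kappa(1-\delta^2)}\le\sqrt A+\sqrt B,\label{eq:one}\\
\kappa(1-\delta^2)\le(2nm+1)\,\delta^2+4\sqrt{AB}+B.\label{eq:two}
\end{gather}
\end{theorem}

For an exact code, Eq.~\eqref{eq:two} reads
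\begin{equation}\label{eq:exactdelta}
\delta^2\ge\frac{\kappa}{\kappa+2nm+1}.
\end{equation}
The $U(1)$ bound of Ref.~\cite{LZ} for the same Hamiltonian is of order $1/(nm)$, so we gain a factor of order $d$ once $nm\ge d$. Eq.~\eqref{eq:one} gives a further restriction. An exact code with fixed $n$ needs $m=\Omega(d^2)$ merely to keep $\delta$ away from one.

The proof studies one observable, which we call the \emph{charge correlator}. Let $R$ be a reference system maximally entangled with $L$, and let $J_{ij}$ be the physical generator corresponding to the traceless part of $\ket i\bra j$. Define
\begin{equation}\label{eq:C}
C=\sum_{i,j=1}^d\ket i\bra j_R\otimes J_{ij}.
\end{equation}
This operator is classical in the theory of Casimir invariants~\cite{PP}. Here it takes the place of the charge fluctuation of Ref.~\cite{LZ}. Transversality makes it a sum $\sum_lC_l$ of terms acting on $RS_l$.

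For a covariant isometry, $C$ takes the value $\kappa\approx d$. For an exact code, $R$ is uncorrelated with each $S_l$, and then $C_l$ is typically only of order $\sqrt m+m/d$. Each $C_l$ also commutes with the symmetry. We can therefore compare these two scales even when only a small part of the encoded state is symmetric.

\subsection*{Limitations on transversal gates of exact codes.}

The violation $\delta$ counts leakage out of the code space as an error, although a decoder might repair it. A more lenient measure is the average gate fidelity after decoding,
\begin{equation}
F_{\rm gate}:=\max_{\mR}\int dU\,\bra\Phi\big(\mathrm{id}_R\otimes(\mR\circ\mU_S\circ\mE\circ\mU_L^\dagger)\big)(\Phi)\ket\Phi .
\end{equation}
Here $\Phi$ is the maximally entangled state and $dU$ is the Haar measure. The decoder $\mR$ acts on all of $S$ and does not depend on $U$. No noise is applied. For an exact code, a decoder that inverts $\mE$ shows that $F_{\rm gate}\ge1-\delta^2$.

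\begin{theorem}\label{thm:exact}
Every exact code satisfies
\[
1-\delta^2\le F_{\rm gate}\le\Big(\frac{64\log\dim S}{k\,2^k}\Big)^2 .
\]
\end{theorem}

Thus, in an exact code on polynomially many qubits, a transversal representation of $SU(2^k)$ implements a typical gate with exponentially small fidelity. This holds however the qubits are divided into subsystems.

\subsection*{The optimal overhead.}

We now treat $\epsilon$ and $\delta$ as tolerances. Let $N_{\min}$ be the least $N$ over all $n$, all representations, and all codes with inaccuracy at most $\epsilon$ and violation at most $\delta$.

\begin{theorem}\label{thm:N}
For $d\ge2$ and $\epsilon,\delta\in[0,1/2]$, not both zero,
\[
N_{\min}=\Theta\Big(\min\Big\{\frac k{\epsilon^2},\ d\log\frac1{\epsilon+\delta/d}\Big\}\Big).
\]
The implied constants are universal.
\end{theorem}

In particular, allowing a violation as large as $1/2$ saves at most a constant factor whenever $\epsilon\ge2^{-k}$. For small codes we also obtain the leading constant. Every sequence of codes with $N=o(2^k)$ satisfies
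\begin{equation}\label{eq:small}
n\epsilon^2+\delta^2\ge1-o(1).
\end{equation}
The $W$-state code has $\delta=0$ and $n\epsilon^2\le1$, so it attains this bound. Hence the familiar $1/n$ decay of the inaccuracy of covariant codes can set in only at exponential size.

Next fix $n$, and let $q_{\min}$ be the least subsystem dimension that meets the two tolerances. It is governed by the single parameter
\begin{equation}
\eta:=\epsilon^2+\frac{\epsilon}{\sqrt d}+\min\Big\{\delta^2,\frac1d\Big\}.
\end{equation}

\begin{theorem}\label{thm:q}
For $n\ge3$, $d\ge2$ and $\epsilon,\delta\in[0,1/2]$, not both zero,
\[
\Big(\frac1{(64n)^2\,\eta}\Big)^{d-1}\le q_{\min}\le\Big(\frac{500}{\eta}\Big)^{d-1}.
\]
\end{theorem}

For $d=2$, $\eta$ is of order $\epsilon+\delta^2$, as in the $U(1)$ theory. For large $d$, the contribution of $\delta$ saturates at $1/d$. This saturation produces a sharp threshold.

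\begin{corollary}\label{cor:threshold}
Let $0<\alpha<1$. Every exact code with $\log q\le(1-\alpha)k2^k$ has $1-\delta^2\le10n\,2^{-\alpha k/2}$. For every $n\ge3$ there is an exact code with $\log q\le k2^k+O(2^k)$ and $\delta^2\le6\cdot2^{-k}$.
\end{corollary}

Table~\ref{table} compares these results with the earlier bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Regime & Quantity & From Refs.~\cite{Faist,LZ} & This work\\ \hline
$\epsilon=0$, constant $\delta$ & $N_{\min}$ & $\Omega(k)$ & $\Theta(k2^k)$\\
$\delta=0$, $\epsilon\ge2^{-k/2}$ & $N_{\min}$ & $O(k/\epsilon^2)$; lower bound at best $\Omega(k/\epsilon)$ & $\Theta(k/\epsilon^2)$\\
$\delta=0$, $n=3$, small constant $\epsilon$ & $\log q_{\min}$ & $\Omega(k)$ & $\Theta(2^k)$\\
$\delta=0$, $n=3$, $\epsilon\to0$ & $\log q_{\min}/\log\frac1\epsilon$ & between $d-1$ and $d(d-1)$ & $d-1$\\ \hline
\end{tabular}
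\caption{\label{table}The size of single-erasure codes with a transversal representation of $SU(d)$, $d=2^k$.}
\end{table}

\subsection*{Concrete code examples.}

Our first family has three subsystems. Their charged parts are $\Sym^r\mathbb C^d$, a second copy of $\Sym^r\mathbb C^d$, and the conjugate of $\Sym^{2r-1}\mathbb C^d$.

\begin{theorem}\label{thm:code}
For every integer $r\ge d-1$ there are isometric codes with $n=3$ and $q\le(d^2+3)\binom{2r+d-2}{d-1}$ of the following kinds:
\begin{enumerate}
\item[(i)] a covariant code with $\epsilon^2\le\min\{d/r,\ d^3/r^2\}$;
\item[(ii)] if $r\ge d(d-1)/2$, an exact code with $\delta^2\le4(d+1)/(2r+d)$.
\end{enumerate}
\end{theorem}

The tensor product of $R$ with a symmetric power, or with its conjugate, has only two irreducible components. For an invariant marginal, all the error correction conditions at subsystem $l$ therefore reduce to the one equation $\av{C_l}=0$. We solve these equations by adding a small non-covariant component on which $C$ is large and negative. The idea of cancelling a charge imbalance with a small, highly charged component comes from the modified thermodynamic code of Ref.~\cite{LZ}.

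The second family uses many small subsystems. The physical gate applies the complex conjugate $\overline U$ to one qudit in each.

\begin{proposition}\label{prop:code}
If $n\ge3$ and $d$ divides $n+1$, there is an exact isometric code with $\pi_l(U)=\overline U\otimes I$, $q\le d(d+1)^4$ and $\delta^2\le4(d+1)/(n+d+1)$.
\end{proposition}

These codes have $m=1$ and match Eq.~\eqref{eq:exactdelta} up to a constant. The factor $d$ gained over the $U(1)$ bound is thus best possible. They also reach constant $\delta$ with $O(2^k)$ subsystems of $O(k)$ qubits each.

\section*{Discussion}

For $U(1)$, one may give up a little accuracy or a little symmetry at polynomially related costs. For $SU(2^k)$ the second option is exponentially more expensive. The difference comes from the charge correlator, which uses all generators together and has an eigenvalue of order $d$ on symmetric states.

Two restrictions deserve further study. First, our constructions are designed for one erasure. The lower bound of Theorem~\ref{thm:exact} applies at every larger distance, but we do not know whether $O(k2^k)$ qubits still suffice there. Second, we assume that the physical gates form a representation, as the definition of $\delta$ does. One could instead choose an unrelated product unitary for each logical gate. Our lower bounds do not cover that model.

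\section*{Methods}

\subsection*{Standard facts.}

The reference $R$ carries the representation $\overline U$, so that $\ket\Phi=d^{-1/2}\sum_i\ket{ii}$ is invariant. We use three facts about fidelity.

\emph{(F1) Decoupling} (Ref.~\cite{BO}; see also Eq.~(12a) of Ref.~\cite{Faist}). Let $\rho_{RX}$ be the Choi state of a channel from $L$ to $X$, purified by a system $E$. Then
\[
\max_{\mR}\bra\Phi(\mathrm{id}\otimes\mR)(\rho_{RX})\ket\Phi=\max_\sigma f(\rho_{RE},I/d\otimes\sigma_E)^2 .
\]

\emph{(F2)} If $0\le O\le b$, then $|\sqrt{\Tr\rho O}-\sqrt{\Tr\sigma O}|\le\sqrt b\,P(\rho,\sigma)$. To see this, measure $\{O/b,I-O/b\}$ and write the probabilities of the first outcome as $\sin^2\theta$ and $\sin^2\theta'$, with $\theta,\theta'\in[0,\pi/2]$. Monotonicity gives $P\ge|\sin(\theta-\theta')|\ge|\sin\theta-\sin\theta'|$.

\emph{(F3)} $f(\rho,\sigma)^2\le\Tr\sqrt\rho\sqrt\sigma$. This is H\"older's inequality, with exponents $4,2,4$, for the product $\rho^{1/4}(\rho^{1/4}\sigma^{1/4})\sigma^{1/4}$.

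We also use Pieri's rule, Weyl's dimension formula and the eigenvalue of the quadratic Casimir operator~\cite{FH}.

\subsection*{The charge correlator.}

Label an irreducible representation $V_\lambda$ by its highest weight $\lambda_1\ge\dots\ge\lambda_d$, normalized so that $\sum_j\lambda_j=0$. The differences $\lambda_i-\lambda_j$ are integers. Since $H_L$ is conjugate to $-H_L$, the spectrum of every $H_\pi$ is symmetric about zero. On $V_\lambda$ its maximum occurs at the highest weight. Hence
\begin{equation}
\mu:=m(V_\lambda)=\frac1{d-1}\sum_{i<j}(\lambda_i-\lambda_j)=\sum_{j=1}^{d-1}\frac{j(d-j)}{d-1}(\lambda_j-\lambda_{j+1})\ \ge\ \lambda_1-\lambda_d .
\end{equation}
It follows that
\begin{equation}\label{eq:lambda}
|\lambda_j|\le\mu,\qquad \sum_j|\lambda_j|\le\frac1d\sum_{i,j}|\lambda_i-\lambda_j|\le2\mu,\qquad
\sum_j\lambda_j^2=\frac1d\sum_{i<j}(\lambda_i-\lambda_j)^2\le\mu^2 .
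\end{equation}
For a general representation, $m(\pi)$ is the maximum over its irreducible components. It is additive under tensor products and unchanged by conjugation. Define
\[
x(\mu):=\sqrt{\mu+\mu^2/d}.
\]
This function is increasing, and it is subadditive because $x(\mu)/\mu$ decreases.

For a representation $\pi$ on a system $X$, define $C$ on $RX$ by Eq.~\eqref{eq:C}. Write $C=C^+-C^-$ for its positive and negative parts.

\begin{lemma}\label{lem:C}
Let $\mu=m(\pi)$. Let $\av\cdot_0$ denote the expectation in $I/d\otimes\sigma$, where $\sigma$ is any state on $X$.
\begin{enumerate}
\item[(i)] $C$ commutes with $\overline U\otimes\pi(U)$, equals $\kappa$ on invariant vectors, and satisfies $-\mu\le C\le\mu+d-1$.
\item[(ii)] $\av C_0=0$ and $\av{C^2}_0\le x(\mu)^2$.
\item[(iii)] $\av{C^+}_0=\av{C^-}_0\le\sqrt\mu/2+\mu/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $C$ is block diagonal in any decomposition of $X$ into irreducibles, so we may take $X=V_\lambda$.

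(i) The Casimir operator $\sum_{ij}J_{ij}J_{ji}$ has the value
\[
c(\lambda)=\sum_j\lambda_j(\lambda_j+d+1-2j)=\sum_j\lambda_j^2+(d-1)\mu .
\]
Its value on $R$ is $\kappa$. On $R\otimes V_\lambda$ it is the operator $\kappa+c(\lambda)-2C$, so $C$ commutes with the group. The components of $R\otimes V_\lambda$ are obtained by lowering one entry $\lambda_j$ by one, whenever the result is nonincreasing, and then adding $1/d$ to all entries. This changes $c$ by $-2\lambda_j+1-1/d-(d+1-2j)$. On that component, therefore,
\begin{equation}\label{eq:eig}
C=\lambda_j+d-j .
\end{equation}
The bounds on $C$ follow from Eq.~\eqref{eq:lambda}. A trivial component occurs only for the fundamental representation with $j=1$, where $C=(1-1/d)+d-1=\kappa$.

(ii) We have $\Tr_RC=\sum_jJ_{jj}=0$ and $\Tr_RC^2=c(\lambda)\le\mu^2+d\mu$.

(iii) By (ii), both expectations equal $\frac12\av{|C|}_0$. By Schur's lemma $\Tr_R|C|$ is a scalar, so we may evaluate it on a unit highest weight vector $v$. We have $J_{ij}v=0$ for $i<j$ and $J_{jj}v=\lambda_jv$. For $i>j$, we have $\|J_{ij}v\|^2=\bra v[J_{ji},J_{ij}]\ket v=\lambda_j-\lambda_i$. Thus
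\[
\av{|C|}_0\le\frac1d\sum_j\big\|C\ket{j,v}\big\|
=\frac1d\sum_j\Big(\lambda_j^2+\sum_{i>j}(\lambda_j-\lambda_i)\Big)^{1/2}
\le\frac{2\mu}d+\sqrt\mu .
\]
The last step uses Eq.~\eqref{eq:lambda} and the concavity of the square root.
\end{proof}

The next lemma converts charge into dimension. The bound in terms of $s$ within its proof is due to Ref.~\cite{Faist}.

\begin{lemma}\label{lem:dim}
A representation $\pi$ of dimension $D$ with $m(\pi)=\mu$ satisfies
\begin{equation}\label{eq:dim}
D\ge\Big(1+\frac\mu{d-1}\Big)^{d-1},\qquad \log D\ge\frac k8\min\{x(\mu),d\}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\pi$ is irreducible and nontrivial. Weyl's formula is $D=\prod_{i<j}\big(1+\frac{\lambda_i-\lambda_j}{j-i}\big)$. Since $0\le\lambda_i-\lambda_j\le\mu$, Bernoulli's inequality bounds each factor below by $(1+\frac\mu{d-1})^{(\lambda_i-\lambda_j)/\mu}$. The exponents sum to $d-1$, which proves the first bound.

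If $\mu>d^{5/4}$, the first bound gives $\log D\ge(d-1)k/4\ge kd/8$. If $d<\mu\le d^{5/4}$, it gives $\log D\ge d/2$. In this range $k\,x(\mu)\le(2.2\,d^{1/4})(\sqrt2\,d^{3/4})\le4d$, so the second bound holds again.

Now let $\mu\le d$. Put $t_j=\lambda_j-\lambda_{j+1}$, $s=\sum_jt_j$ and $j_*=\max\{\min(j,d-j):t_j>0\}$. Then $\mu\le sj_*$. Weyl's product increases in each $t_j$, so $D\ge\binom d{j_*}\ge d$. Its logarithm is concave in $(t_j)$, so its minimum on the simplex $\sum_jt_j=s$ is at a vertex. At a vertex it contains a factor $1+s/h$ for each $h=1,\dots,d-1$. Hence $D\ge\binom{d-1+s}s$.

The integer $u=\lceil\sqrt\mu\rceil$ is at most $\max\{s,j_*\}$, so one of these two bounds gives $D\ge(d/u)^u$. For $d\ge16$ we have $d/u\ge\sqrt d/2\ge d^{1/4}$, and so $\log D\ge k\sqrt\mu/4$. For $d<16$ the same inequality follows from $D\ge d$. Finally, $x(\mu)\le\sqrt{2\mu}$.
\end{proof}

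\subsection*{Proofs of the trade-off relations.}

Write $W=\overline U\otimes U_S$. A state $\rho$ on $RS$ has the purification $\ket\Psi=(\sqrt\rho\otimes I)\sum_a\ket a\ket a_G$, where $G$ is a copy of $RS$. We let $G$ carry the representation $\overline W$, whose charge is
\[
m_G=1+\sum_lm(\pi_l)\le nm+1 .
\]
Let $\Pi=\int dU\,W\otimes\overline W$ be the projector onto the invariant vectors of $RSG$. By (F3),
\begin{equation}\label{eq:singlet}
\bra\Psi\Pi\ket\Psi=\int dU\,\Tr\big(\sqrt\rho\,W\sqrt\rho\,W^\dagger\big)\ge\int dU\,f(\rho,W\rho W^\dagger)^2 .
\end{equation}
Below, $\av\cdot$ denotes the expectation in $\Psi$.

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Let $\rho$ be the Choi state of $\mE$. Then $W\rho W^\dagger$ is the Choi state of $\mU_S\circ\mE\circ\mU_L^\dagger$, and Eq.~\eqref{eq:singlet} gives $\av\Pi\ge1-\delta^2$.

Let $1-\epsilon_l^2$ be the best squared fidelity with $\Phi$ that a decoder can reach after $S_l$ is erased. This fidelity is linear in the channel, so $\sum_l\epsilon_l^2\le n\epsilon^2$. Relabel the subsystems so that $\epsilon_1\le\epsilon$. Put $X_1=S_1G$, and $X_l=S_l$ for $l>1$. By (F1) and monotonicity, there are states $\sigma_l$ with
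\[
P(\Psi_{RX_l},\,I/d\otimes\sigma_l)\le\epsilon_l .
\]

Let $\mu_l$ be the charge of $X_l$, so that $\mu_1\le m+nm+1$ and $\mu_l\le m$ otherwise. Let $C_l$ be the correlator on $RX_l$. Let $a_l$ be the common expectation of $C_l^\pm$ in $I/d\otimes\sigma_l$, and put $b_l=\mu_l+d-1\ge\|C_l\|$. By Lemma~\ref{lem:C}, and since $n\ge2$ and $m\ge1$,
\begin{align*}
\sum_la_l&\le\tfrac12\big(n\sqrt m+\sqrt{nm+1}\big)+\frac{2nm+1}d\le A,\\
\sum_l\epsilon_l^2b_l&\le n\epsilon^2(m+d-1)+\epsilon^2(nm+1)\le B .
\end{align*}
By (F2),
\begin{equation}\label{eq:pm}
\av{C_l^+}\le\big(\sqrt{a_l}+\epsilon_l\sqrt{b_l}\big)^2,\qquad \av{C_l^-}\ge a_l-2\epsilon_l\sqrt{a_lb_l}.
\end{equation}

The correlator of $SG$ is $C=\sum_lC_l$, and $C\Pi=\kappa\Pi$. Each $C_l$ commutes with the group action and hence with $\Pi$. It follows that $C_l\Pi\le C_l^+$. Therefore
\[
\kappa\av\Pi=\sum_l\av{C_l\Pi}\le\sum_l\av{C_l^+}\le(\sqrt A+\sqrt B)^2,
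\]
where the last step uses Eq.~\eqref{eq:pm} and the Cauchy--Schwarz inequality. This proves Eq.~\eqref{eq:one}.

The charge of $SG$ is at most $2nm+1$, so $C\ge\kappa\Pi-(2nm+1)(I-\Pi)$. On the other hand, Eq.~\eqref{eq:pm} gives
\[
\av C\le\sum_l\big(4\epsilon_l\sqrt{a_lb_l}+\epsilon_l^2b_l\big)\le4\sqrt{AB}+B .
\]
Together with $\av\Pi\ge1-\delta^2$, these two inequalities prove Eq.~\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
This time let $\rho$ be the Choi state of the twirled encoding $\int dU\,\mU_S\circ\mE\circ\mU_L^\dagger$. It commutes with every $W$, so $\Psi$ is invariant. By (F1), there is a state $\sigma_G$ with
\[
F_{\rm gate}=f(\Psi_{RG},I/d\otimes\sigma_G)^2 .
\]
Since $\mE$ is exact, the marginal of its Choi state on $RS_l$ has the form $I/d\otimes\sigma_l$. Twirling preserves this form.

Let $C_l$ and $C_G$ be the correlators of $S_l$ and $G$, and put $Y=\sum_lx(m(\pi_l))$. Parts (i) and (ii) of Lemma~\ref{lem:C} give
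\[
\|(\kappa-C_G)\Psi\|=\Big\|\sum_lC_l\Psi\Big\|\le Y .
\]
In $\Psi$, a measurement of $C_G$ therefore gives a value at most $\kappa/2$ with probability at most $(2Y/\kappa)^2$.

By subadditivity, $x(m_G)\le x(1)+Y\le2Y$. In $I/d\otimes\sigma_G$, the same measurement therefore gives a value above $\kappa/2$ with probability at most $(4Y/\kappa)^2$. Monotonicity of the fidelity under this binary test yields
\[
\sqrt{F_{\rm gate}}\le6Y/\kappa\le8Y/d .
\]
Lemma~\ref{lem:dim} gives $\log\dim S\ge\frac k8\min\{Y,d\}$. This proves the theorem if $Y\le d$. If $Y>d$, the claimed upper bound exceeds one.
\end{proof}

\subsection*{Code constructions.}

We first note that \emph{for a covariant code it suffices to test the input $\Phi$}. Fix an erasure location and twirl the decoder over $SU(d)$. This preserves the fidelity on $\Phi$ and makes the logical channel depolarizing, $\rho\mapsto(1-t)\rho+tI/d$ with $t\ge0$. Its squared fidelity on a pure input $\phi_{RL}$ is $1-t+t\,\Tr(\phi_L^2)/d$, which is smallest at $\Phi$.

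As an example, take the $W$-state code~\cite{Faist}, $\ket\psi\mapsto n^{-1/2}\sum_l\ket{\perp\cdots\psi_l\cdots\perp}$. Here $\ket\perp$ is an additional invariant level, so $q=d+1$ and $\delta=0$. The marginal on $RS_l$ is $\frac1n\Phi+(1-\frac1n)\,I/d\otimes\ket\perp\bra\perp$. By (F1), $\epsilon^2\le1/n$.

Our codes have charged registers $X_1,\dots,X_n$ and a register $K$ on which the group acts trivially. We protect $K$ with the standard three-share code~\cite{CGL},
\[
\ket a\mapsto Q^{-1/2}\sum_{b\in\mathbb Z_Q}\ket{b,\ b+a,\ b+2a},\qquad Q\text{ odd}.
\]
Tracing out any two shares sends $\ket a\bra{a'}$ to $\delta_{aa'}I/Q$. The three shares go to different subsystems. We may also split $K$ into tensor factors and share each factor in this way. Subsystem $S_l$ consists of $X_l$ and its shares.

\begin{lemma}\label{lem:build}
Let $\Psi_{\rm inv}$ and $\Psi_*$ be unit vectors on $RX_1\cdots X_nK$, with $n\ge3$. Suppose that both are maximally mixed on $R$, that they are supported on orthogonal subspaces of $K$, and that $\Psi_{\rm inv}$ is invariant. For $0\le w\le1$, put $\Psi=\sqrt{1-w}\,\Psi_{\rm inv}+\sqrt w\,\Psi_*$.

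After $K$ is shared, $\Psi$ is the Choi vector of an isometric code with $\delta^2\le4w$. The code is exact if every $\Psi_{RX_l}$ is maximally mixed. If $w=0$, then $\epsilon$ is at most the largest purified distance of any $\Psi_{RX_l}$ from the maximally mixed state.
\end{lemma}

\begin{proof}
The two vectors define isometries $V_0$ and $V_1$, with $U_SV_0=V_0U$ and $V_0^\dagger U_SV_1=0$ for all $U$. Hence $V=\sqrt{1-w}\,V_0+\sqrt w\,V_1$ is an isometry, and
\[
U^\dagger V^\dagger U_SV=(1-w)I+w\,U^\dagger V_1^\dagger U_SV_1 .
\]
Every expectation of this operator has real part at least $1-2w$, which gives $\delta^2\le4w$. After sharing, the marginal on $RS_l$ is $\Psi_{RX_l}$ tensored with a maximally mixed state. The remaining claims follow from (F1) and the observation on covariant codes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Put $M=2r-1$, $X_1=X_2=\Sym^r\mathbb C^d$ and $X_3=\overline{\Sym^M\mathbb C^d}$. Each $RX_l$ has two inequivalent irreducible components. By Eq.~\eqref{eq:eig}, the eigenvalues of the correlators on these components are
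\[
C_1,C_2:\quad r+d-1-\frac rd\ \text{ and }\ -\frac rd;\qquad\qquad
C_3:\quad \frac Md-M\ \text{ and }\ \frac Md+1 .
\]
A state on $RX_l$ that commutes with the group is thus determined by $\av{C_l}$. It is maximally mixed exactly when $\av{C_l}=0$. In that case the first listed eigenvalue has probability
\[
p=\frac r{d(r+d-1)}\quad(l=1,2),\qquad p'=\frac{2r+d-1}{2rd}\quad(l=3).
\]

In terms of Young diagrams, $RX_3$ is the conjugate of $(2r)\oplus(2r-1,1)$. The space $X_1X_2=\bigoplus_{j=0}^r(2r-j,j)$ contains each of these two diagrams once. Pairing them gives invariant unit vectors $\Psi_0$ and $\Psi_1$, on which $C_3$ equals $M/d-M$ and $M/d+1$, respectively. Each is unique up to a phase, so each is an eigenvector of the swap of $X_1$ and $X_2$.

Let $T$ range over the $d^2$ generalized Pauli operators, rescaled to have determinant one. Let $K$ have the orthonormal basis $\ket0,\ket1,\{\ket T\}$. Its shares have odd dimension at most $d^2+3$, which gives the bound on $q$. For $0\le w\le p'$, define
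\begin{align}
\Psi&=\sqrt{p'-w}\;\Psi_0\otimes\ket0+\sqrt{1-p'}\;\Psi_1\otimes\ket1+\sqrt w\;\Psi_*,\\
\Psi_*&=\frac1d\sum_T\big(\overline T_R\otimes T_{X_3}\big)\Psi_0\otimes\ket T ,
\end{align}
where $T_{X_3}$ is the action of $T$ on $X_3$.

The marginal of $\Psi_*$ on $RX_3$ equals that of $\Psi_0$, because the latter commutes with the group. Its marginal on $RX_1X_2$ is $I/d\otimes(\Psi_0)_{X_1X_2}$, because the average over $T$ depolarizes $R$. So Lemma~\ref{lem:build} applies. Moreover, every $\Psi_{RX_l}$ commutes with the group, and $\av{C_1}=\av{C_2}$.

The first eigenvalue of $C_3$ has probability $(p'-w)+w=p'$, so $\av{C_3}=0$. The total correlator equals $\kappa$ on the invariant part of $\Psi$ and has mean $M/d-M$ in $\Psi_*$. Hence
\begin{equation}
2\av{C_1}=(1-w)\kappa-wM\Big(1-\frac1d\Big)=\kappa\Big(1-\frac w{w_*}\Big),\qquad w_*:=\frac{d+1}{2r+d}.
\end{equation}

For (ii), take $w=w_*$. The condition $w_*\le p'$ is equivalent to $(2r-1)\big(2r-d(d-1)\big)\ge0$, which holds by assumption. All three means vanish, so the code is exact and $\delta^2\le4w_*$.

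For (i), take $w=0$. For $l=1,2$, the first eigenvalue of $C_l$ has probability $p+z$, where $z=\kappa/(2(r+d-1))\le d/(2r)$. The purified distance of $\Psi_{RX_l}$ from the maximally mixed state is that of the two binary distributions,
\[
\sqrt{(p+z)(1-p)}-\sqrt{p(1-p-z)}\ \le\ \frac z{\sqrt{(p+z)(1-p)}} .
\]
Since $r\ge d-1$, we have $1/(2d)\le p\le1/2$. Therefore
\[
\epsilon^2\le\min\{2z,\,4dz^2\}\le\min\{d/r,\,d^3/r^2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Let each $X_l$ carry $\overline U$. Then $C_l=1/d-\mathrm{SWAP}_{RX_l}$, and $RX_l$ again has two irreducible components. The invariant subspace of $RX_1\cdots X_n$ is nonzero because $d$ divides $n+1$. Let $\Psi_{\rm inv}$ purify its maximally mixed state. By permutation symmetry, $\av{C_l}=\kappa/n$ in this state.

Let $\Psi_*$ purify the maximally mixed state on the symmetric subspace, where $C_l=1/d-1$. With $w=(d+1)/(n+d+1)$, all the means $\av{C_l}$ vanish. The marginals commute with the group, so they are maximally mixed and Lemma~\ref{lem:build} applies.

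The invariant and symmetric subspaces are orthogonal, so $n+1$ qudits suffice for $K$. Share the $j$th of them among subsystems $j,j+1,j+2$ modulo $n$. Each subsystem receives at most four shares, each of dimension at most $d+1$.
\end{proof}

\subsection*{Proofs of the overhead bounds.}

Theorem~\ref{thm:trade} remains true when $\epsilon$ and $\delta$ are replaced by larger tolerances. For tolerances at most $1/2$, we have $\kappa(1-\delta^2)\ge9d/16$ and $\eta\le0.86$. Put $y=q^{1/(d-1)}$. Lemma~\ref{lem:dim} gives $m\le(d-1)(y-1)$, and so
\begin{equation}\label{eq:AB}
A\le n\big(\sqrt{dy}+3y\big),\qquad B\le2n\epsilon^2dy,\qquad 2nm+1\le3ndy .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
\emph{Lower bound.} Let $g=(64n)^{-2}$. We must show that $y\eta\ge g$.

Suppose first that $y\le gd$. Then $A\le4n\sqrt g\,d=d/16$, and Eq.~\eqref{eq:one} forces $B\ge d/4$. Thus $y\eta\ge y\epsilon^2\ge1/(8n)$.

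Now suppose that $y>gd$. If $\delta^2\ge1/d$, then $y\eta\ge y/d>g$. Otherwise $\eta=\epsilon^2+\epsilon/\sqrt d+\delta^2$. Since $A\le67n^2y$, Eq.~\eqref{eq:two} gives
\[
\frac{9d}{16}\le3ndy\,\delta^2+47n^{3/2}\sqrt d\,y\,\epsilon+2ndy\,\epsilon^2\le47n^{3/2}dy\,\eta .
\]
Again $y\eta\ge g$.

\emph{Upper bound.} Apply Theorem~\ref{thm:code} with $r=\lceil6d/\eta\rceil$, and add $n-3$ idle subsystems. If $\epsilon^2+\epsilon/\sqrt d\ge\eta/2$, then $\epsilon^2\ge\min\{\eta/4,\,d\eta^2/16\}$, so code (i) meets the tolerances. Otherwise $\min\{\delta^2,1/d\}\ge\eta/2$. Then $r\ge3d^2$, and code (ii) has squared violation at most $3d/r\le\eta/2\le\delta^2$. In both cases
\[
q^{1/(d-1)}\le7e\Big(1+\frac{2r-1}{d-1}\Big)\le7e\Big(2+\frac{24}\eta\Big)\le\frac{500}\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $\log q\le(1-\alpha)kd$, then $y\le2d^{1-\alpha}$. Eqs.~\eqref{eq:one} and \eqref{eq:AB} give $1-\delta^2\le A/\kappa\le10nd^{-\alpha/2}$. For the second claim, take $r=d(d-1)/2$ in Theorem~\ref{thm:code}(ii). Then $q\le(d^2+3)\big(e(d+1)\big)^{d-1}$ and $\delta^2\le4(d+1)/d^2\le6/d$.
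\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
Put $\xi=\epsilon+\delta/d\le3/4$. Since $\xi^2/2\le\eta\le2\sqrt\xi$ and $\eta\le0.86$, we have $\log(1/\xi)=\Theta(\log(1/\eta))$. The upper bound now follows from the $W$-state code with $n=\lceil\epsilon^{-2}\rceil$ and from Theorem~\ref{thm:q} with $n=3$.

For the lower bound, put $Z=n\sqrt m$. Lemma~\ref{lem:dim} gives $N\ge\frac k8\min\{Z,d\}$. If $Z<d$, then $nm\le Zd/2$, so $A\le5Z/2$ and $B\le2\epsilon^2Zd$. Eq.~\eqref{eq:one} then gives
\[
\frac{9d}{16}\le2(A+B)\le5Zd\Big(\epsilon^2+\frac1d\Big).
\]
Whether or not $Z<d$, we conclude that
\begin{equation}\label{eq:Nlow}
N=\Omega\Big(\frac k{\epsilon^2+1/d}\Big).
\end{equation}
This settles the case $\epsilon^2\ge1/d$. If $\epsilon^2<1/d$, it gives $N=\Omega(kd)$, which is enough when $\eta\ge1/d$.

It remains to treat $\eta<1/d$, where $\eta=\epsilon^2+\epsilon/\sqrt d+\delta^2$. We always have $A\le5nm/2$ and $B\le2d\epsilon^2nm$. Eq.~\eqref{eq:two} therefore gives $9d/16\le9nmd\,\eta$, that is, $nm\ge1/(16\eta)$. By Lemma~\ref{lem:dim} and Bernoulli's inequality,
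\[
N\ge(d-1)\log\Big(1+\frac{nm}{d-1}\Big)\ge\frac d2\log\frac1{16d\eta}.
\]
Hence $d\log(1/\eta)\le2N+d\log(16d)$. The last term is $O(N)$ by Eq.~\eqref{eq:Nlow}.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:small}]
If $N=o(d)$, then $d\to\infty$ and eventually $\log q\le d-1$. Since $2^t-1\le t$ on $[0,1]$, Lemma~\ref{lem:dim} gives $m\le\log q$, so $nm\le N$. Thus $A=o(d)$ and $B\le(1+o(1))\,n\epsilon^2d$. Substituting these into Eq.~\eqref{eq:one} gives $\sqrt{1-\delta^2}\le(1+o(1))\sqrt{n\epsilon^2}+o(1)$, which implies the claim.
\end{proof}

\end{document}
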